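\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\phi}{\varphi}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dbar}{\overline{\cD}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\sviol}{\mathsf{viol}^{\mathrm{sub}}}
\newcommand{\oviol}{\mathsf{viol}^{\mathrm{obj}}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\vopen}{v_{\mathrm{open}}}

\title{Norm-Guided Decision Making Beyond Locality: MaxSAT Encodings and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Norm-Guided Decision Making Beyond Locality}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An agent that follows norms often cannot tell which of them a decision would violate. Engesser and
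Ciabattoni model this situation by the Doxastic Norm Compliance Optimization Problem (DNCOP). They
reduce its decision-sound instances to weighted partial MaxSAT under a locality assumption, which
excludes such doubt. We remove this assumption. For a fixed set of agents, every decision-sound
DNCOP has a cost-preserving MaxSAT encoding computable in time $\exp_{m+1}(O(k+1))$ times a
polynomial. Here $k$ is the treewidth of the part of the instance about which the agent is
uncertain, $m$ is the nesting depth of other agents' beliefs in that part, and $\exp_{m+1}$ is a
tower of $m+1$ exponentials. Local instances have $k=m=0$. With at least two agents, we show that
(i) for each fixed $m$, the term $O(k+1)$ cannot be replaced by $o(k)$ under the nondeterministic
exponential time hypothesis, and (ii) comparing the optimal cost with a threshold is
$\Sigma_2^p$-complete for each fixed bound on $m$, and PSPACE-complete for $k\le 7$ and unbounded
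$m$.
\end{abstract}

\section{Introduction}
A car that makes room for an ambulance may endanger a cyclist whom its sensors have missed. Whether
the manoeuvre is forbidden may also depend on what a following driver has noticed. In such cases
the agent must weigh conflicting norms without knowing which of them apply. The doubtful norms
cannot be assessed one at a time, since they may depend on the same unknown facts.

Engesser and Ciabattoni~\cite{EC26} recently proposed a framework for these decisions. Their logic
LDLB adds explicit conditional norms to multi-agent KD45. Their Doxastic Norm Compliance
Optimization Problem (DNCOP) asks for a decision that minimizes the weight of the violated norms in
the worst situation allowed by the agent's beliefs. Their main theorem concerns DNCOPs that are
\emph{decision-sound}, meaning that every available decision is consistent with the facts, and
\emph{local}, which ensures that the agent's beliefs and decision determine every violation. Such
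instances reduce in polynomial time to weighted partial MaxSAT. If the beliefs are also truthful,
the decisions obtained are optimal for the actual state of the world. Locality excludes even the
norm ``do not move right if there is a cyclist'' when the agent has no opinion about the cyclist.
Optimization without locality is left open in~\cite{EC26}.

Two lines of earlier work suggest what to expect. For $\exists\forall$ Boolean formulas, de Haan
and Szeider~\cite{HS14} obtain efficient reductions to SAT when the universal part has small
treewidth. For modal satisfiability, it helps to bound the modal depth together with the number of
variables~\cite{Halpern95} or with the treewidth~\cite{Praveen10}, although Achilleos, Lampis and
Mitsou~\cite{ALM} show that a tower of exponentials in the depth is unavoidable unless
$\mathrm{P}=\mathrm{NP}$. A DNCOP combines both difficulties. It has an unrestricted outer choice
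of a decision, and an inner weighted maximization over Kripke models in which all agents reason
about norms.

We extend the MaxSAT reduction to all decision-sound DNCOPs. Its running time is governed by two
parameters, the \emph{width} $k$ and the \emph{depth} $m$, which measure only the uncertainty that
bears on the relevant norms. Bounding them restricts neither the decision constraint nor the number
of unknown facts. For a fixed set of agents, the running time is a polynomial times a tower of
$m+1$ exponentials in $O(k+1)$ (Theorem~\ref{thm:main}). For truthful instances we also bound the
objective loss of the computed decisions. Local instances have $k=m=0$ and no loss, so the theorem
of~\cite{EC26} is a special case. The construction represents an agent's whole belief state along a
tree decomposition, at the price of one exponential per level of nesting. It uses two classical
tools: arc consistency on trees~\cite{Freuder82} and max-sum dynamic programming~\cite{Dechter99}.

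We then determine the limits of such reductions when there are at least two agents
(Theorem~\ref{thm:lower}). At every fixed depth, the running time is optimal up to the constant on
top of the tower, assuming the nondeterministic exponential time hypothesis. Bounding only the
depth leaves a $\Sigma_2^p$-complete problem, and bounding only the width leaves a PSPACE-complete
one. Along the way, a short translation confirms the conjecture of~\cite{EC26} that
LDLB-satisfiability is PSPACE-complete.

\section{Preliminaries: LDLB and DNCOPs}
We recall the framework of~\cite{EC26}. A set of $g$ agents, including the acting agent $a$, is
fixed throughout. Propositional atoms $p$ are part of the input. The language of LDLB is
\[
\phi ::= \omega \mid B_i\phi \mid \neg\phi \mid \phi\land\phi,
\qquad
\omega ::= p \mid O\omega \mid F\omega \mid \Ob(\omega|\phi) \mid \Fb(\omega|\phi),
\]
and $\hat B_i$ abbreviates $\neg B_i\neg$. The formulas $\omega$ are the \emph{objective atoms}.
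Among them, $O\omega$ and $F\omega$ are \emph{implicit norms}, while $\Ob(\omega|\phi)$ and
$\Fb(\omega|\phi)$ are \emph{explicit norms} with \emph{condition} $\phi$. All four have
\emph{content} $\omega$. The \emph{head} $h(n)$ is $O\omega$ for $n=\Ob(\omega|\phi)$ and $F\omega$
for $n=\Fb(\omega|\phi)$.

An \emph{LDLB model} is a Kripke model $\M=(W,(R_i)_i,V)$ whose valuation assigns a set of
objective atoms to each world, subject to two requirements. First, every $R_i$ is a KD45 relation:
$R_i(w)\ne\emptyset$, and $R_i(w')=R_i(w)$ for all $w'\in R_i(w)$. Second, \emph{detachment} holds:
for each explicit norm $n$ with condition $\phi$, the formula $n\land\phi\to h(n)$ is true at every
world.

A \emph{restricted atom} is an objective atom or a \emph{belief atom} $B_i\ell$, where
$\ell\in\{\alpha,\neg\alpha\}$ for a restricted atom $\alpha$ that does not begin with $B_i$. We
call $\alpha$ the \emph{body} of $B_i\ell$. The \emph{atoms of} a formula are its maximal
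subformulas that are not Boolean compounds. A \emph{state vocabulary} is a finite set $\Sigma$ of
restricted atoms that contains the bodies of its belief atoms, the contents of its norms, and the
atoms of the conditions of its explicit norms. For $\Gamma\subseteq\Sigma$, let $\Gamma^i$ consist
of the members of $\Gamma$ that begin with $B_i$.

\begin{definition}[\cite{EC26}]
A \emph{DNCOP} $\Delta=(\Sigma,\cT,\cF,\cD,\chi,N,v)$ has a state vocabulary
$\Sigma=\cT\mathbin{\dot\cup}\cF\mathbin{\dot\cup}\dbar$, where $\cD$ is a set of objective
\emph{decision atoms} and $\dbar=\{\delta,B_a\delta,B_a\neg\delta\mid\delta\in\cD\}$. The Boolean
formula $\chi$ over $\cD$ defines the set $\Dec(\Delta)=\{d\subseteq\cD\mid d\models\chi\}$ of
\emph{decisions}. The set $N\subseteq\Sigma$ consists of the \emph{relevant norms}, and $v$ gives
them positive integer weights.
\end{definition}

A decision $d$ prescribes values on $\dbar$: the atoms $\delta$ and $B_a\delta$ are true iff
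$\delta\in d$, and $B_a\neg\delta$ is true iff $\delta\notin d$. Consider a pointed LDLB model
$(\M,w)$ with these values. It is \emph{objectively compatible} with $d$ if it makes $\cT$ true and
$\cF$ false. It is \emph{subjectively compatible} with $d$ if it makes $\cT\cap\Sigma^a$ true and
$\cF\cap\Sigma^a$ false, and $wR_aw$. We call $\Delta$ \emph{decision-sound} if
$\Dec(\Delta)\neq\emptyset$ and each decision has an objectively compatible model. Each decision
then also has a subjectively compatible model, obtained by moving to an
$R_a$-successor~\cite{EC26}. As in that paper, decision-soundness is a promise on the input.

The \emph{violation formula} $\chi_n$ of $n\in N$ is $n\land\phi\land\neg\omega$ for
$n=\Ob(\omega|\phi)$ and $n\land\phi\land\omega$ for $n=\Fb(\omega|\phi)$. For implicit norms,
$\phi$ is omitted. If a valuation $u$ assigns all atoms of these formulas, let $\cost(u)$ be the
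total weight of the $n\in N$ with $u\models\chi_n$. The largest cost of a subjectively,
respectively objectively, compatible model is denoted by $\sviol(\Delta,d)$, respectively
$\oviol(\Delta,d)$. The decisions minimizing these quantities are \emph{subjectively}, respectively
\emph{objectively optimal}.

A DNCOP is \emph{local} if for each $n\in N$: (i) $n\in\cD$, or $\cT$ contains exactly one of
$B_an$ and $B_a\neg n$; (ii) the same holds for the content of $n$; and (iii) if $n$ is explicit,
the atoms of its condition lie in $\Sigma^a$. It is \emph{truthful} if, for all
$\alpha\in\cT\cup\cF$, $B_a\alpha\in\cT$ implies $\alpha\in\cT$ and $B_a\neg\alpha\in\cT$ implies
$\alpha\in\cF$.

A weighted partial MaxSAT instance has hard clauses and weighted soft clauses. A \emph{solution}
satisfies the hard clauses, and its cost is the weight of the soft clauses it falsifies. We call
such an instance an \emph{exact encoding} of $\Delta$ if its variables include $\cD$, the
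restrictions of its solutions to $\cD$ are precisely the decisions, and the least cost of a
solution extending a decision $d$ is $\sviol(\Delta,d)$.

We write $|\Delta|$ for the input length, with weights in binary. Let $\exp_0(x)=x$ and
$\exp_{j+1}(x)=2^{\exp_j(x)}$, and let $\log^{(j)}$ be the $j$-fold iterate of
$x\mapsto\max(1,\lceil\log_2x\rceil)$. Induction on $j$ gives, for integers $x$ with
$\log^{(j)}x\ge2$,
\begin{equation}\label{eq:log}
\exp_j\bigl((\log^{(j)}x)-1\bigr)<x .
\end{equation}
A \emph{tree decomposition} of a graph assigns a \emph{bag} $X_t$ of vertices to each node $t$ of a
tree. Every vertex and every edge must lie in a bag, and the bags containing any given vertex must
form a subtree. Every clique then lies in a bag. The \emph{treewidth} is the least $k\ge0$ for
which bags of size at most $k+1$ suffice.

\section{What the Agent Cannot Rule Out}\label{sec:types}
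We first describe the subjectively compatible models by conditions on finite valuations. This lets
us compare the two perspectives and isolate the part of an instance that matters for optimization.
In this section and the next, $\Delta$ is a decision-sound DNCOP and $d$ ranges over
$\Dec(\Delta)$.

\subsection{Compatible Types}
Let $\Gamma\subseteq\Sigma$. The \emph{$\Gamma$-type} of a world is the valuation of $\Gamma$ that
it induces. A valuation of $\Gamma$ is \emph{satisfiable} if it is the $\Gamma$-type of a world in
some LDLB model. Its \emph{$i$-profile} is its restriction to $\Gamma^i$. If an explicit norm
$n\in\Sigma$ with condition $\phi$ has $h(n)\in\Sigma$, we call $n\land\phi\to h(n)$ the
\emph{rule} of $n$. Other norms have no rule.

\begin{definition}
Let $\Gamma\subseteq\Sigma$ contain the bodies of the atoms in $\Gamma^i$. An \emph{$i$-cluster}
over $\Gamma$ is a nonempty set $C$ of valuations of $\Gamma$ such that, for all $u\in C$ and
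$B_i\ell\in\Gamma^i$,
\[
u\models B_i\ell\quad\text{iff}\quad u'\models\ell\text{ for all }u'\in C .
\]
Its members share one $i$-profile, which we call the \emph{profile of $C$}.
\end{definition}

For any world $w$, the types of the worlds in $R_i(w)$ form an $i$-cluster whose profile is the
$i$-profile of $w$. The next lemma gives a converse. It adapts the usual way of joining KD45 models
(cf.~\cite{HM92}) to detachment.

\begin{lemma}\label{lem:glue}
Let $\Gamma\subseteq\Sigma$ contain the bodies of the atoms in $\Gamma^i$ and all atoms of the
rules of norms in $\Gamma$. Let $C$ be an $i$-cluster over $\Gamma$ whose members satisfy these
rules and have satisfiable $b$-profiles for all $b\ne i$. Then each $u\in C$ is the $\Gamma$-type
of a world $w$ of an LDLB model with $wR_iw$.
\end{lemma}

\begin{proof}
For each $u\in C$ and $b\ne i$, choose an LDLB model with a world $x_{u,b}$ that has the
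$b$-profile of $u$. Take the disjoint union of these models and add a world $w_u$ for each
$u\in C$, with
\[
R_i(w_u)=\{w_{u'}\mid u'\in C\},\qquad R_b(w_u)=R_b(x_{u,b})\quad(b\neq i).
\]
At $w_u$, the objective atoms in $\Gamma$ take their values from $u$. Implicit norms outside
$\Gamma$ are true, and all remaining objective atoms are false. The relations are KD45, and truth
at the old worlds is unchanged.

By construction, $w_u$ agrees with $u$ on $\Gamma\setminus\Gamma^i$. This set contains the bodies
of the atoms in $\Gamma^i$, so the cluster condition gives agreement on $\Gamma^i$ as well.
Finally, an explicit norm that is true at $w_u$ belongs to $\Gamma$. If it has a rule, then $u$
satisfies that rule. Otherwise its head is outside $\Sigma$ and hence true at $w_u$. Thus
detachment holds.\qed
\end{proof}

\begin{definition}
An atom $\alpha\in\Sigma$ is \emph{settled} if $\alpha\in\cD\cup\Sigma^a$, or $B_a\alpha\in\cT$, or
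$B_a\neg\alpha\in\cT$. Otherwise it is \emph{open}. The valuation $\sv_d$ of the settled atoms is
as follows. On $\dbar$ it takes the values prescribed by $d$. An atom
$\alpha\in\Sigma^a\setminus\dbar$ is true iff $\alpha\in\cT$. Any other settled atom $\alpha$ is
true iff $B_a\alpha\in\cT$.
\end{definition}

As a function of $d$, each value $\sv_d(\alpha)$ is a constant or a literal over $\cD$. This is the
substitution used for local instances in~\cite{EC26}.

\begin{proposition}\label{prop:types}
A valuation $u$ of $\Sigma$ is the type of a model subjectively compatible with $d$ iff
\begin{enumerate}[label=(\roman*)]
\item $u$ extends $\sv_d$,
\item $u$ satisfies all rules, and
\item the $b$-profile of $u$ is satisfiable for every $b\ne a$.
\end{enumerate}
\end{proposition}

\begin{proof}
The conditions are necessary; for (i), use $wR_aw$. Conversely, let $u$ satisfy them. By
decision-soundness there is a subjectively compatible $(\M,w)$. Let $C$ be the $a$-cluster of the
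$\Sigma$-types of the worlds in $R_a(w)$. By (i), its profile is the $a$-profile of $u$.

We check that $C\cup\{u\}$ is an $a$-cluster. If $B_a\ell\in\Sigma^a$ is false in this profile,
some member of $C$ falsifies $\ell$. If it is true, then it belongs to $\cT\cup\dbar$, so its body
is settled. Hence $u$ and $w$ agree on $\ell$, and $\ell$ holds at $w$ because $wR_aw$. Thus all
members of $C\cup\{u\}$ satisfy $\ell$.

Lemma~\ref{lem:glue} with $\Gamma=\Sigma$ now gives an $R_a$-reflexive world of type $u$. By (i),
it is subjectively compatible with $d$.\qed
\end{proof}

Note that condition (iii) does not mention $d$. All modal reasoning can therefore be done once,
before any decision is considered.

\subsection{How Far the Two Perspectives Differ}
Let $\vopen$ be the total weight of the norms $n\in N$ for which $\chi_n$ has an open atom. In a
local DNCOP, all atoms of all violation formulas are settled, so $\vopen=0$.

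\begin{proposition}\label{prop:gap}
If $\Delta$ is truthful, then for every decision $d$,
\[
\oviol(\Delta,d)\le\sviol(\Delta,d)\le\oviol(\Delta,d)+\vopen .
\]
\end{proposition}

\begin{proof}
All models objectively compatible with $d$ have the same $\Sigma$-type $u$. It satisfies (ii) and
(iii) of Proposition~\ref{prop:types}. It agrees with $\sv_d$ on $\cD\cup\Sigma^a$ by definition,
and on the other settled atoms by truthfulness. So $u$ is also the type of a subjectively
compatible model, which proves the first inequality. Any other such type differs from $u$ only on
open atoms, which proves the second.\qed
\end{proof}

\subsection{Width and Depth}
The worst case depends on the open atoms of the violation formulas and on whatever constrains them.
We collect these atoms in a set $U$. A second set $\Theta$ contains what is needed to reason inside
the beliefs of other agents. There even settled atoms can vary, since other agents may be mistaken
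about them.

\begin{definition}\label{def:width}
A \emph{block} is the set of open atoms of a rule, or the set of open atoms in $\Sigma^b$ for some
$b\neq a$. Let $U$ be the least set that contains the open atoms of every $\chi_n$, $n\in N$, and
includes each block that it meets. An agent $b\ne a$ is \emph{involved} if $\Sigma^b$ meets $U$.

Let $\Theta$ be the least set that includes $\Sigma^b$ for each involved $b$, contains the bodies
of its belief atoms, and contains the atoms of the rules of its norms. The \emph{uncertainty graph}
has vertex set $A=U\cup\Theta$ and is the union of the cliques on the following sets:
\begin{enumerate}[label=(\roman*)]
\item the open atoms of $\chi_n$, for each $n\in N$;
\item the open atoms of each rule that has an atom in $U$;
\item all atoms of each rule of a norm in $\Theta$;
\item each belief atom in $\Theta$ together with its body.
\end{enumerate}
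The \emph{width} $k$ of $\Delta$ is the treewidth of this graph.
\end{definition}

Depth counts changes of perspective, including those hidden in conditions.

\begin{definition}
For each agent $i$, define $\rk_i$ on $\Sigma$ recursively. If $B_j\ell$ has body $\alpha$, then
$\rk_i(B_j\ell)$ is $\rk_j(\alpha)$ for $j=i$ and $\rk_j(\alpha)+1$ for $j\ne i$. If $n$ has a
rule, $\rk_i(n)$ is the maximum of $\rk_i$ on the atoms of its condition. All other atoms have rank
$0$. The \emph{depth} $m$ of $\Delta$ is the maximum of $\rk_a$ on the sets $\Sigma^b$ with $b$
involved. Empty maxima in this definition are $0$.
\end{definition}

Thus $m=0$ iff no agent is involved. A local DNCOP has $A=\emptyset$, and so $k=m=0$, however
deeply beliefs are nested in its conditions.

\begin{example}\label{ex:road}
We extend the vehicle scenario of~\cite{EC26} to a road with $l$ segments. The decision atom $r_j$
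says that the car keeps right in segment $j$, and $\chi$ is any satisfiable constraint on these
atoms. Let $e$ say that an ambulance is approaching, and let $c_1,\dots,c_{l+1}$ say that there are
cyclists at the respective segment boundaries. The relevant norms are $\Ob(r_j|e)$ and
$\Fb(r_j|c_j\lor c_{j+1})$. The set $\cT$ consists of $e$, these norms, and $a$'s beliefs in them,
and $\cF$ consists of the $c_j$. The instance is not local, and the agent cannot rule out any of
the $2^{l+1}$ placements of cyclists. Its uncertainty graph is a path, so $k=1$ and $m=0$.

Now add true and believed norms $\Fb(r_j|c_j\land\neg B_bc_j)$, which penalize keeping right near a
cyclist unnoticed by the following driver $b$, and put the atoms $B_bc_j$ into $\cF$. This attaches
leaves to the path, so $k=1$ and $m=1$.
\end{example}

Let $Z$ be the set of valuations of $A$ whose $b$-profile is satisfiable for each involved $b$. We
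say that a valuation $u$ of $A$ \emph{fits} $d$ if it agrees with $\sv_d$ on the settled atoms in
$A$, and $\sv_d\cup u|_U$ satisfies every rule that has an atom in $U$.

\begin{proposition}\label{prop:worst}
$\sviol(\Delta,d)=\max\{\cost(\sv_d\cup u|_U)\mid u\in Z\text{ fits }d\}$.
\end{proposition}

\begin{proof}
Every atom of a violation formula is settled or in $U$. The $A$-type of a subjectively compatible
model lies in $Z$ and fits $d$, which gives ``$\le$''.

Conversely, let $u\in Z$ fit $d$. Take the $\Sigma$-type $u_0$ of any subjectively compatible
model, and obtain $u_1$ by replacing its values on $U$ with those of $u$. Then $u_1$ extends
$\sv_d$. A rule with an atom in $U$ has all its open atoms in $U$, so it holds in $u_1$ because $u$
fits $d$. The other rules hold as they do in $u_0$. If $b$ is involved, each atom of $\Sigma^b$ is
settled or in $U$, so $u_1$ has the $b$-profile of $u$. For any other $b\ne a$, it has the
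$b$-profile of $u_0$. By Proposition~\ref{prop:types}, $u_1$ is the type of a subjectively
compatible model. Its cost is $\cost(\sv_d\cup u|_U)$.\qed
\end{proof}

\section{Reduction to MaxSAT}
We now express the maximum in Proposition~\ref{prop:worst} by a circuit whose input is the
decision. The main task is to find a compact representation of $Z$.

\subsection{The Beliefs of Other Agents}
Every belief atom of $A$ lies in $\Theta$, so clusters over $A$ are defined for every agent. For a
set $S$ of valuations of $A$, let $\Lift_i(S)$ consist of the valuations of $A$ whose $i$-profile
is the profile of some $i$-cluster $C\subseteq S$. Let $H$ be the set of valuations of $A$ that
satisfy the rules of the norms in $\Theta$. Define
\[
S^i_0=H,\qquad L^i_j=\Lift_i(S^i_j),\qquad S^i_{j+1}=H\cap\bigcap_{b\ne i}L^b_j .
\]

\begin{lemma}\label{lem:levels}
If $m\geq1$, then $Z$ is the intersection of the sets $L^b_{m-1}$ over the involved agents $b$. If
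$m=0$, then $Z$ contains all valuations of $A$.
\end{lemma}

\begin{proof}
The second claim is immediate. For the first, note that the $A$-type of every world lies in $H$. If
all such types lie in $S^i_j$, then they also lie in $L^i_j$: for a world $w$, use the cluster of
types of $R_i(w)$. By induction, all types of worlds lie in all the sets $L^i_j$. Membership in
$L^b_{m-1}$ depends only on the $b$-profile, so $Z\subseteq L^b_{m-1}$ for each involved $b$.

For the converse we prove, by induction on $j$ and for all $i$, that each $u\in L^i_j$ has a
satisfiable restriction to $\{\alpha\in\Theta^i\mid\rk_i(\alpha)\le j\}$. Let $C\subseteq S^i_j$ be
an $i$-cluster witnessing $u\in L^i_j$, and put
$\Gamma=\{\alpha\in\Theta\mid\rk_i(\alpha)\le j\}$. By the definition of rank, $\Gamma$ has the
closure properties required in Lemma~\ref{lem:glue}. The restrictions of the members of $C$ to
$\Gamma$ form an $i$-cluster and satisfy the rules of the norms in $\Gamma$. For $b\ne i$ we have
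\[
\Gamma^b=\{\alpha\in\Theta^b\mid\rk_b(\alpha)\le j-1\}.
\]
If $j=0$, this set is empty. Otherwise $C\subseteq L^b_{j-1}$ and the induction hypothesis applies.
In both cases the $b$-profiles of the restrictions are satisfiable. By Lemma~\ref{lem:glue}, so is
$u|_{\Gamma^i}$, which completes the induction.

If $b$ is involved, each $\alpha\in\Theta^b=\Sigma^b$ has $\rk_b(\alpha)=\rk_a(\alpha)-1\le m-1$.
Hence every member of $L^b_{m-1}$ has a satisfiable $b$-profile.\qed
\end{proof}

Fix a tree decomposition of the uncertainty graph with at most $|A|+1$ nodes and bags $X_t$ of size
at most $K$. We represent sets of valuations as follows.

\begin{definition}
A \emph{diagram} has a finite set $Q_t$ of \emph{states} for each node $t$, and each $q\in Q_t$
carries a valuation $[q]$ of $X_t$. For each tree edge $tt'$ it has a relation between $Q_t$ and
$Q_{t'}$, such that related states carry the same values on $X_t\cap X_{t'}$. A \emph{run} selects
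one state at each node, with related states at adjacent nodes. The selected valuations combine into
one valuation of $A$. The diagram \emph{represents} the set of valuations of its runs, and its
\emph{size} is $\max_t|Q_t|$.
\end{definition}

Part (iii) of the next lemma is the central step. A cluster may have very many members, but it
suffices to record which states they use at each node.

\begin{lemma}\label{lem:diagrams}
The following diagrams can be constructed in time polynomial in $|\Delta|$ and the stated size
bounds.
\begin{enumerate}[label=(\roman*)]
\item A diagram of size at most $2^K$ for a set defined by one constraint on each bag, given as a
truth table.
\item A diagram of size at most $MM'$ for $S\cap S'$, given diagrams of size at most $M\ge1$ for
$S$ and at most $M'\ge1$ for $S'$.
\item A diagram of size at most $2^{K+M}$ for $\Lift_i(S)$, given one of size at most $M$ for $S$.
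\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use the allowed bag valuations as states and relate those that agree on common atoms. For
(ii), use pairs of states carrying the same valuation, related componentwise.

For (iii), a new state at $t$ is a pair $(x,P)$, where $x$ is a valuation of $X_t$ and
$\emptyset\ne P\subseteq Q_t$. It carries $x$. For each atom $B_i\ell\in X_t$ we require:
\begin{enumerate}[label=(\alph*)]
\item $[q]$ and $x$ agree on $B_i\ell$ for all $q\in P$;
\item if the body of $B_i\ell$ is also in $X_t$, then $x\models B_i\ell$ iff $[q]\models\ell$ for
all $q\in P$.
\end{enumerate}
States $(x,P)$ and $(x',P')$ at adjacent nodes are related if $x$ and $x'$ agree on common atoms,
each member of $P$ is related to a member of $P'$, and each member of $P'$ is related to a member
of $P$.

Let $u\in\Lift_i(S)$ be witnessed by $C$. Choose an old run for each member of $C$, and let $P_t$
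collect the states that these runs use at $t$. Then the pairs $(u|_{X_t},P_t)$ satisfy (a) and (b)
and form a run with valuation $u$.

Conversely, let $(x_t,P_t)_t$ be a new run with valuation $u$. Let $C\subseteq S$ consist of the
valuations of the old runs that stay in $P_t$ at every node $t$. Every $q\in P_t$ lies on such a
run: root the tree at $t$ and choose related states outward. Hence $C$ is nonempty, and the
restrictions of its members to $X_t$ are exactly the valuations $[q]$ with $q\in P_t$. By (a), all
members of $C$ have the $i$-profile of $u$. Each $B_i\ell\in A$ shares a bag with its body, so (b)
shows that $C$ is an $i$-cluster. Thus $u\in\Lift_i(S)$.\qed
\end{proof}

\begin{lemma}\label{lem:size}
A diagram for $Z$ of size at most $\exp_{m+1}(K+2g+1)$ can be constructed in time polynomial in
this bound and $|\Delta|$.
\end{lemma}

\begin{proof}
Put $c=2g+1$, $M_0=2^K$ and $M_{j+1}=2^{cM_j}$. Each rule defining $H$ lies within a bag, so $H$
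has a diagram of size at most $M_0$. If all $S^i_j$ have diagrams of size at most $M_j$, then
Lemma~\ref{lem:diagrams} gives diagrams for all $S^i_{j+1}$ of size at most
$2^K(2^{K+M_j})^g\le M_{j+1}$. By the same estimate and Lemma~\ref{lem:levels}, $Z$ has a diagram
of size at most $M_m$. The number of operations is polynomial, since $m\le|\Delta|$. Finally,
$2cM_0\le2^{K+c}$ and $2cM_{j+1}\le2^{2cM_j}$, so $2cM_m\le\exp_{m+1}(K+c)$.\qed
\end{proof}

\subsection{The Encoding}
Given a diagram for $Z$, the worst case for a decision is found by dynamic programming. The table
entries depend on the decision, but the order of the operations does not. The computation can
therefore be written as a circuit.

\begin{definition}\label{def:encoding}
Fix a diagram for $Z$ and root its tree. Assign each violation formula, and each rule that has an
atom in $U$, to one node whose bag contains all its open atoms. For $q\in Q_t$, evaluate the
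formulas assigned to $t$ by using $[q]$ on open atoms and $\sv_d$ on settled atoms.

Set $c_q(d)=-\infty$ if a rule assigned to $t$ is false, or if $[q]$ disagrees with $\sv_d$ on a
settled atom of $X_t$. Otherwise let $c_q(d)$ be the sum of $v(n)$ over the true formulas $\chi_n$
assigned to $t$. With $\max\emptyset=-\infty$, put
\[
f_q(d)=c_q(d)+\sum_{t'\text{ child of }t}\max\{f_{q'}(d)\mid q'\in Q_{t'}\text{ is related to }q\},
\]
and let $f(d)$ be the maximum of $f_q(d)$ over the states at the root.

Implement these equations by a Boolean circuit with inputs $\cD$. Each number is stored as a flag
for $-\infty$ together with enough bits for $\sum_{n\in N}v(n)$. Let $o_0,o_1,\dots$ be the bits of
$f(d)$, least significant first. The MaxSAT instance $E(\Delta)$ has a variable for each input and
each gate of this circuit and of a circuit for $\chi$. Its hard clauses are the Tseitin
clauses~\cite{Tseitin68} defining the gates, and a unit clause asserting $\chi$. Its soft clauses
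are $\neg o_j$ with weight $2^j$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix the set of agents. For every decision-sound DNCOP $\Delta$ of width $k$ and depth $m$, an exact
encoding in weighted partial MaxSAT can be computed in time
\[
\exp_{m+1}\bigl(O(k+1)\bigr)\cdot|\Delta|^{O(1)},
\]
where the constants do not depend on $k$ or $m$. Its optimal solutions restrict to precisely the
subjectively optimal decisions.

If $\Delta$ is also truthful, the objective cost of each such decision exceeds the objective
optimum by at most $\vopen$. If moreover $\vopen=0$, these are precisely the objectively optimal
decisions.
\end{theorem}

\begin{proof}
The uncertainty graph and the depth are computable in polynomial time. Korhonen's
algorithm~\cite{Korhonen21} finds a tree decomposition with bags of size at most $K=2k+2$ in time
$2^{O(k)}|\Delta|^{O(1)}$. Merging adjacent bags whenever one includes the other leaves at most
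$|A|+1$ nodes. Construct the diagram of Lemma~\ref{lem:size} and then $E(\Delta)$. The circuit uses
polynomially many formula evaluations, additions and comparisons in $|\Delta|$ and the diagram
size. Since $\exp_{m+1}(x)^c\le\exp_{m+1}(cx)$ for integers $c,x\ge1$, the time bound follows.

By induction from the leaves, $f_q(d)$ is the largest sum of the values $c_{q'}(d)$ along a run on
the subtree below $t$ that selects $q\in Q_t$. For a run on the whole tree with valuation $u$, this
sum is finite iff $u$ fits $d$, and it then equals $\cost(\sv_d\cup u|_U)$. Thus
$f(d)=\sviol(\Delta,d)$ for every decision $d$, by Proposition~\ref{prop:worst}. An assignment to
$\cD$ extends to a solution of $E(\Delta)$ iff it satisfies $\chi$. The extension is unique and has
cost $\sum_j2^jo_j=f(d)$. Hence the encoding is exact, and the claim on optimal solutions follows.

Let $\Delta$ be truthful, let $d$ be subjectively optimal, and let $d'$ be objectively optimal. By
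Proposition~\ref{prop:gap},
\[
\oviol(\Delta,d)\le\sviol(\Delta,d)\le\sviol(\Delta,d')\le\oviol(\Delta,d')+\vopen .
\]
If $\vopen=0$, that proposition shows that the two cost functions are equal.\qed
\end{proof}

Local instances have $k=m=\vopen=0$, which recovers the main theorem of~\cite{EC26}. More
generally, the reduction is polynomial whenever width and depth are bounded, as in
Example~\ref{ex:road}. At depth $0$, and so for all single-agent instances, it is polynomial for
$k=O(\log|\Delta|)$. At any fixed depth $m$, it is polynomial for
$k\le\varepsilon\log^{(m+1)}|\Delta|$ with a suitable constant $\varepsilon>0$, by~\eqref{eq:log}.

The tower in $k$ is needed only when the beliefs of other agents are constrained by detachment. It
disappears, for instance, if they are nested beliefs about plain facts.

\begin{proposition}\label{prop:facts}
Fix $m$. For decision-sound DNCOPs of depth at most $m$ in which no norm in $\Theta$ has a rule, an
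exact encoding can be computed in time $2^{O(k+1)}|\Delta|^{O(1)}$.
\end{proposition}

\begin{proof}
Here each atom of $\Theta$ is a chain of at most $m$ belief operators, possibly with negations,
ending in an objective atom. Group the atoms of $\Theta$ by this objective atom. Each group has at
most $(2g+1)^m$ members and is connected in the uncertainty graph. Enlarging each bag by all groups
that it meets therefore gives a tree decomposition with bags of size $O(k+1)$.

We claim that the profile of an involved agent is satisfiable iff its restriction to each group is
KD45-satisfiable, with the group's objective atom read as a variable. Necessity is clear. For
sufficiency, take one pointed KD45 model per group and form their product, with componentwise
relations. Evaluate each objective atom of $\Theta$ in the component of its group. Make the
implicit norms outside $\Theta$ true and all remaining objective atoms false. The product is KD45.
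Detachment holds because the explicit norms in $\Theta$ have their heads outside $\Sigma$. By
seriality, each projection maps the successors of a tuple onto the successors of its component.
Hence it preserves the truth of the atoms in its group, which proves the claim.

The condition on each group has constant size and can be tabulated in constant time.
Lemma~\ref{lem:diagrams}(i) now gives a diagram for $Z$ of size $2^{O(k+1)}$, and
Definition~\ref{def:encoding} applies as before.\qed
\end{proof}

\section{Limits of the Reduction}
We now show that both parameters are needed, and that each level of depth costs one exponential. In
this section there are at least two agents, $a$ and $b$. The \emph{threshold problem} asks, given a
decision-sound DNCOP $\Delta$ and an integer $c$, whether some decision $d$ has
$\sviol(\Delta,d)\le c$.

\subsection{Upper Bounds}
We begin with the complexity of the logic itself.

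\begin{proposition}
LDLB-satisfiability is PSPACE-complete.
\end{proposition}

\begin{proof}
Satisfiability in KD45 with at least two agents is PSPACE-complete~\cite{HM92}. Hardness follows,
since a KD45 model becomes an LDLB model when all norms are made false.

For membership, take a variable $p_\omega$ for each objective atom $\omega$. Define a translation
$\psi\mapsto\psi^*$ that commutes with the connectives and with each $B_i$. For an explicit norm
$n$ with condition $\phi$, put
\[
n^*=p_n\land(\phi^*\to p_{h(n)}),
\]
and put $\omega^*=p_\omega$ for the other objective atoms. No condition is duplicated, so the
translation is polynomial. In an LDLB model, interpret $p_\omega$ as $\omega$. By induction and
detachment, $\psi^*$ and $\psi$ then hold at the same worlds. Conversely, in a KD45 model, declare
$\omega$ true exactly where $\omega^*$ holds. Again $\psi$ and $\psi^*$ hold at the same worlds.
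The result is an LDLB model, because $(n\land\phi\to h(n))^*$ is a tautology.\qed
\end{proof}

\begin{proposition}\label{prop:upper}
The threshold problem is in PSPACE. For each fixed bound on the depth, it is in $\Sigma_2^p$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:worst}, $\sviol(\Delta,d)>c$ iff some $u\in Z$ fits $d$ and has
$\cost(\sv_d\cup u|_U)>c$. We certify $u\in Z$ using Lemma~\ref{lem:levels}. Every $i$-cluster over
$A$ has a subcluster with at most $|\Theta|+1$ members: keep one arbitrary member, and one
falsifying $\ell$ for each false $B_i\ell$. Membership in $L^i_j$ is thus certified by such a
cluster within $H$ and, if $j>0$, by certificates that its members lie in $L^{i'}_{j-1}$ for all
$i'\ne i$. The resulting tree of clusters has height at most $m$ and branching at most
$g(|\Theta|+1)$.

For bounded $m$ it has polynomial size. Then $\sviol(\Delta,d)\le c$ is a coNP condition, and
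guessing $d$ gives the $\Sigma_2^p$ bound. In general the tree can be guessed and checked
depth-first in polynomial space. Since $\mathrm{NPSPACE}=\mathrm{PSPACE}$, we can run this test for
each decision in turn.\qed
\end{proof}

\subsection{Simulating Modal Formulas by Norms}
Restricted atoms cannot directly express belief in a disjunction. Norms restore this ability: an
agent who believes both $\Ob(p|\neg\gamma)$ and $\neg Op$ must believe $\gamma$. We use this
observation to simulate the basic modal logic K. For a set $X$ of variables, $\Phi[d]$ denotes
$\Phi$ with each $x\in X$ replaced by $\top$ if $x\in d$ and by $\bot$ otherwise.

\begin{lemma}\label{lem:simulation}
Let $\Phi$ be a formula of K of modal depth at most $m$. Suppose that its variables consist of a
set $X$, whose members occur under no modal operator, and $r$ further variables. In polynomial time
one can construct a decision-sound, truthful DNCOP $\Delta$ of depth at most $m$ and width at most
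$r+6$, with $\cD=X\cup\{z\}$ and $\chi=\top$, such that
\[
\sviol(\Delta,d)=
\begin{cases}
1&\text{if }z\notin d,\\
2&\text{if }z\in d\text{ and }\Phi[d]\text{ is K-satisfiable},\\
0&\text{otherwise.}
\end{cases}
\]
It has two relevant norms, and both satisfy conditions (i) and (ii) of locality.
\end{lemma}

\begin{proof}
\emph{From K to KD45.} Put $\Phi$ in negation normal form. Let $i_j=b$ for even $j$ and $i_j=a$ for
odd $j$, and let $p_*$ be a fresh variable. For an operator in the scope of exactly $j$ other modal
operators, replace $\Box(\cdot)$ by $B_{i_j}(\neg p_*\lor\cdot)$ and $\Diamond(\cdot)$ by
$\hat B_{i_j}(p_*\land\cdot)$. Call the result $\Psi$.

Then $\Phi[d]$ is K-satisfiable iff $\Psi[d]$ is KD45-satisfiable. Indeed, take a tree model of
$\Phi[d]$ and make $p_*$ true throughout. Attach to each node an infinite chain of new nodes at
which $p_*$ is false. For each node $w$ at level $j$, let its set of children be both $R_{i_j}(w)$
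and $R_{i_j}(w')$ for each child $w'$. Give the root an $R_a$-loop, and give any further agents the
identity relation. This is a KD45 model of $\Psi[d]$. Conversely, given a KD45 model, take the
pairs $(w,j)$ as worlds, with the valuation of $w$. Let $(w,j)$ see $(w',j+1)$ iff $wR_{i_j}w'$ and
$p_*$ holds at $w'$. By induction, a subformula at nesting level $j$ holds at $(w,j)$ iff its
translation holds at $w$.

\smallskip\noindent
\emph{The instance.} Consider the syntax tree of $\Psi$, with literals as leaves and
$\land,\lor,B_i,\hat B_i$ as operators. We identify a node $\xi$ with the subformula occurrence
that it spans. For each node take a fresh variable $p_\xi$ and define recursively
\[
e_\xi=\Ob(p_\xi|\neg\gamma_\xi),\qquad h_\xi=Op_\xi,\qquad\tau_\xi=e_\xi\land\neg h_\xi,
\]
\[
\gamma_\xi=
\begin{cases}
\xi&\text{if $\xi$ is a literal},\\
\tau_\eta\circ\tau_{\eta'}&\text{if }\xi=\eta\circ\eta'\text{ with }\circ\in\{\land,\lor\},\\
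B_ie_\eta\land B_i\neg h_\eta&\text{if }\xi=B_i\eta,\\
\neg B_i\neg e_\eta\land B_i\neg h_\eta&\text{if }\xi=\hat B_i\eta.
\end{cases}
\]
Each $e_\eta$ occurs once in the formula of its parent, so these formulas have polynomial length.
By detachment, $\tau_\xi\to\gamma_\xi$ is valid. By induction, so is $\tau_\xi\to\xi$.

Let $z$ be fresh. The relevant norms are $n_1=Oz$ with weight $1$ and $n_2=\Fb(z|\tau_\Psi)$ with
weight $2$. Put $\cT=\{n_1,n_2,B_an_1,B_an_2\}$. Let $\Sigma$ be the least state vocabulary
including $\cT\cup\dbar$, and let $\cF=\Sigma\setminus(\cT\cup\dbar)$. The norms with a rule are
exactly the $e_\xi$, since $Fz\notin\Sigma$. The settled atoms are $n_1$, $n_2$ and those in
$\cD\cup\Sigma^a$. Truthfulness and the two locality conditions are immediate.

For decision-soundness, fix $d$ and take two worlds $w,w'$ with universal relations. At $w$, the
true objective atoms are those in $d\cup\{n_1,n_2,Fz\}$. At $w'$, all $e_\xi$ and $h_\xi$ are true
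in addition. Every true explicit norm has a true head, so this is an LDLB model. All atoms
$B_ie_\eta$, $B_i\neg e_\eta$ and $B_i\neg h_\eta$ are false in it. Hence $w$ is objectively
compatible with $d$.

\smallskip\noindent
\emph{Costs.} Both relevant norms hold in every subjectively compatible model. The cost is
therefore $1$ if $z\notin d$. If $z\in d$, it is $2$ when some such model satisfies $\tau_\Psi$,
and $0$ otherwise. A compatible model of $\tau_\Psi$ satisfies $\Psi$ and hence $\Psi[d]$.

Conversely, suppose that $\Psi[d]$ holds at a world $w$ of a KD45 model. Interpret $X$ according to
$d$. Make each $e_\xi$ true exactly where $\xi$ holds, and make all other norms false. Then
$\gamma_\xi$ is equivalent to $\xi$ throughout the model, so detachment holds. Modify the
$\Sigma$-type of $w$ by giving the settled atoms the values $\sv_d$, and by making $e_\xi$ false
whenever $\xi$ lies in the scope of a belief operator. The rules of the latter norms now hold
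trivially. The other rules have no changed atom, because the outermost belief operators of $\Psi$
belong to $b$ and the values on $X$ already agreed with $d$. The $b$-profile is unchanged, and the
profiles of any further agents are empty. By Proposition~\ref{prop:types}, the modified valuation
is the type of a subjectively compatible model. It still satisfies $\tau_\Psi$.

\smallskip\noindent
\emph{Parameters.} By induction, for every agent $i$, the rank $\rk_i$ of $e_\xi$ and of each atom
of $\gamma_\xi$ is at most the modal depth of $\xi$. Every atom of $\Sigma^b$ is an atom of some
$\gamma_\xi$, so $\Delta$ has depth at most $m$.

The variables in $X$ are not in $U$, as they are settled. They are not in $\Theta$ either, as they
occur under no belief operator of $\Psi$. Give each node $\xi$ of the syntax tree a bag containing
the $r+1$ variables of $\Psi$ outside $X$, the atoms $e_\xi,h_\xi$, the atoms $e_\eta,h_\eta$ for
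each child $\eta$, and the belief atoms of $\gamma_\xi$. Each bag has at most $r+7$ members.
Restricted to $A$, the bags cover all vertices and all cliques of Definition~\ref{def:width}. Each
atom occurs in all bags, in one bag, or in two adjacent bags. Hence the width is at most
$r+6$.\qed
\end{proof}

\subsection{Lower Bounds}
Call formulas of K \emph{independent} if every assignment of truth values to them is realized at
some world of some model. Modal depth yields many independent formulas over few variables. The
construction is a variant of the encoding of numbers by nested modalities in~\cite{ALM}.

\begin{lemma}\label{lem:independent}
Fix $m\geq0$. In time polynomial in $l\ge1$, one can construct $l$ independent formulas of modal
depth at most $m$ over $\log^{(m)}l$ variables.
\end{lemma}

\begin{proof}
For $m=0$, take $l$ variables. For $m>0$, take $\log^{(1)}l$ independent formulas of depth at most
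$m-1$ by induction. Choose $l$ distinct assignments of truth values to them, and let
$\pi_1,\dots,\pi_l$ be the conjunctions describing these assignments. The $\pi_j$ are satisfiable
and mutually exclusive. For $J\subseteq\{1,\dots,l\}$, a new root with one successor satisfying
$\pi_j$ for each $j\in J$, and no other successors, satisfies $\Diamond\pi_j$ iff $j\in J$. So
$\Diamond\pi_1,\dots,\Diamond\pi_l$ are independent. For fixed $m$, their length is polynomial
in~$l$.\qed
\end{proof}

We use the nondeterministic exponential time hypothesis (NETH; cf.~\cite{CGIMPS16}) in the
following form: unsatisfiability of 3-CNF formulas with $l$ variables has no nondeterministic
algorithm running in time $2^{o(l)}$ times a polynomial in the input length.

\begin{theorem}\label{thm:lower}
Fix a set of at least two agents.
\begin{enumerate}[label=(\roman*)]
\item The threshold problem is PSPACE-complete. It is hard already for width at most $7$ and one
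decision atom.
\item For each fixed $m\ge0$, the threshold problem for depth at most $m$ is $\Sigma_2^p$-complete.
It is hard already for width at most $\log^{(m)}|\Delta|+6$.
\item Assume NETH and fix $m\ge0$. No algorithm computes exact encodings of all decision-sound
DNCOPs of depth at most $m$ in time $\exp_{m+1}(o(k))\cdot|\Delta|^{O(1)}$, where $k$ is the width.
\end{enumerate}
All three lower bounds hold for truthful instances with two relevant norms that satisfy conditions
(i) and (ii) of locality.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For hardness we use Lemma~\ref{lem:simulation} with
threshold $0$. The instance built there has a decision of cost $0$ iff $\Phi[d]$ is unsatisfiable
for some $d$.

(i) Satisfiability in K is PSPACE-complete for formulas with one variable~\cite{Halpern95}, and
hence so is unsatisfiability. Apply the lemma with $X=\emptyset$ and $r=1$.

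(ii) It is $\Sigma_2^p$-hard to decide whether a propositional formula $\psi(X,y_1,\dots,y_l)$
becomes unsatisfiable under some assignment to $X$~\cite{Stockmeyer76}. We may assume that $l\ge1$
and that every $y_j$ occurs. Obtain $\Phi$ by substituting the formulas of
Lemma~\ref{lem:independent}, over fresh variables, for $y_1,\dots,y_l$. By independence, $\Phi[d]$
is K-satisfiable iff $\psi[d]$ is satisfiable. The resulting DNCOP has depth at most $m$ and width
at most $\log^{(m)}l+6$, and $l\le|\Delta|$.

(iii) Apply the construction in (ii), with $X=\emptyset$, to a 3-CNF formula $\psi$ with $l$
variables. By~\eqref{eq:log}, $\exp_m(o(\log^{(m)}l))=o(l)$. The assumed algorithm would thus
produce an exact encoding in time $2^{o(l)}|\psi|^{O(1)}$. This encoding has a solution of cost $0$
iff $\psi$ is unsatisfiable. Guessing and checking such a solution contradicts NETH.\qed
\end{proof}

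\begin{remark}
Parts (i) and (ii) also limit reductions that preserve only the optimal decisions. In the instances
above, an optimal decision contains $z$ iff the optimal cost is $0$. An optimal MaxSAT solution can
be found in polynomial time with an NP oracle. A polynomial reduction of this weaker kind would
therefore imply $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$ for the class in (i), and
$\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$ for any class in (ii).
\end{remark}

\section{Conclusions and Future Work}
We extended the MaxSAT approach to norm compliance from local DNCOPs to all decision-sound ones.
For a fixed set of agents, the reduction is polynomial when the uncertainty that bears on the norms
has bounded width and depth. For truthful instances, the objective loss is at most the weight of
the norms whose violation depends on an open atom.

With two or more agents, neither parameter suffices alone unless the polynomial hierarchy
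collapses. Under NETH, each level of nested belief adds exactly one exponential to the dependence
on the width. This growth comes from detachment inside the beliefs of other agents: without it, one
exponential suffices at every fixed depth.

Several questions remain. Restrictions on the logical form of conditions may give polynomial
reductions for classes of large width. Replacing worst-case cost by worst-case regret would put a
second decision inside the maximization, a case that our parameters do not cover. Finally, we have
not implemented the encoding, and other representations of its arithmetic may suit MaxSAT solvers
better than binary circuits.

\end{document}
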